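# The Sample Complexity of Least-Squares Operator Learning with Sobolev and Banach Lattice Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Turnage et al. showed that weighted least squares learns a Hilbert-valued operator in a tensor-product space $P\otimes\mathcal Y$, $\dim P=N$, from $O(N\log N)$ samples, whatever the output dimension. We study how far this extends to other output norms. The goal is a root-mean-square error within a given factor of the best approximation error in $L^2_\rho(\mathcal X;\mathcal Y)$, for every measure $\rho$, space $P$ and target.

For $\mathcal Y=W^{k,p}$ with $1<p<\infty$ and $q=\max\{2,p\}$, we prove that order $N^{q/2}\gamma^{1-q}$ samples are necessary and sufficient for the factor $1+\gamma$, $0<\gamma\le1$. There are no logarithmic losses. The lower bound covers all adaptive randomized methods, for worst-case $\rho$ and $P$. For $p>2$ it is attained by least squares with ordinary Christoffel sampling, conditioned on a stable scalar Gram matrix.

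The upper bound holds in every $q$-uniformly convex space. For $q$-concave function lattices, $q\ge2$, a bounded factor requires only $O((N\log N)^{q/2})$ samples, hence $O(N\log N)$ for $L^1$. Consequently, for separable infinite-dimensional UMD spaces and function lattices of finite cotype, the optimal exponent of $N$ is half the cotype index. An example shows that the usual analysis by norm equivalence cannot give these bounds in general.

## 1 Introduction

In operator learning, a map between function spaces is reconstructed from input–output pairs, each typically costing one PDE solve. Neural architectures [2, 3] are the most common surrogates. Linear approximation spaces have the advantage that the required number of solves can be quantified.

For scalar functions, Christoffel sampling makes least squares in an $N$-dimensional space near-best with $O(N\log N)$ samples [4], and more elaborate designs need only $O(N)$ [5, 6]. Such estimates transfer to Hilbert-valued functions [8]. Turnage et al. [1] develop this theory for operators. For the spaces $P\otimes\mathcal Y_h$ used in all their experiments, their sample count depends on $\dim P$ and not on $\mathcal Y_h$ [1, Theorem 3.3]. Their Navier–Stokes experiment also varies the output norm, within the Hilbert scale $H^\alpha$.

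Many equations call for other norms, such as $L^1$ for conservation laws or $W^{1,p}$ for quasilinear diffusion. Here less is known. A direct transfer of scalar stability loses a factor $\sqrt N$, and the bounds for Banach-valued holomorphic maps in [9, 10] are weaker than their Hilbert counterparts.

The closest results we know concern $\ell_p$ regression. Lewis-weight sampling achieves the factor $1+\gamma$ with $\tilde O(N^{p/2}\gamma^{1-p})$ samples for $p>2$, which is nearly optimal [11, 12]. Woodruff and Yasuda [13] extend this to arbitrarily many responses in the entrywise $\ell_p$ norm. In that setting the input and output exponents agree, and $N^{p/2}$ is already the cost of one scalar response. In the Bochner norm of [1], each scalar response costs only $O(N)$, so any larger cost comes from the output geometry.

Our contributions are as follows.

- We prove that the estimator of [1], with unchanged measure and weights, is near-best for $q$-uniformly convex outputs once $M\gtrsim N^{q/2}$ and the scalar Gram matrix is stable.
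- For $W^{k,p}$, $1<p<\infty$, we determine the optimal excess approximation factor up to constants at every budget $M\ge C_1N$, where $C_1$ is absolute.
- We treat $q$-concave function lattices, including $L^1$, and identify the exact exponent of $N$ for infinite-dimensional UMD spaces and function lattices of finite cotype.
- We construct output spaces in which norm equivalence requires an arbitrarily large power of $N$ samples, although least squares succeeds with $O(N\log N)$.

Several ingredients are established. Leave-one-out arguments and stability under convex penalties come from learning theory [14, 15, 16]. Nearly orthogonal vectors underlie lower bounds for $\ell_p$ regression [11, 12]. Replacing the exponent $1$ by $1+1/\log N$ is a device of convex optimization [23]. The new step is that scalar leverage scores and convexity of the output norm together make unregularized least squares stable, at a rate no method improves. For lattices we add a clipping argument that removes the dependence on the output dimension.

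Section 2 states the problem. Section 3 gives the stability and accuracy results, and Section 4 the lower bounds. Longer proofs are in the appendix.

## 2 The Banach-Valued Operator Learning Problem

Let $(\mathcal X,\mathscr F,\rho)$ be a probability space and $\mathcal Y\ne\{0\}$ a real separable Banach space with norm $\|\cdot\|$. Write $\|K\|_{L^2_\rho}^2=\int\|K(f)\|^2\,d\rho(f)$. For a finite-dimensional space $P\subset L^2_\rho(\mathcal X;\mathbb R)$, set
$$V=P\otimes\mathcal Y,\qquad \epsilon_V(K)=\inf_{A\in V}\|K-A\|_{L^2_\rho}.$$
Our $N$ bounds $\dim P$, which is called $N_{\rm eff}$ in [1].

A *method with $M$ samples* knows $\rho$ and $P$. It evaluates $K$ at no more than $M$ points, possibly chosen randomly and adaptively, and returns any $\tilde K\in L^2_\rho(\mathcal X;\mathcal Y)$.

**Definition 2.1 (Optimal Approximation Factor).** $\mathcal E_{\mathcal Y}(N,M)$ is the infimum of the numbers $C$ with the following property. For every probability space and every $P$ with $\dim P\le N$, some method with $M$ samples satisfies
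$$\mathbb E\|K-\tilde K\|_{L^2_\rho}^2\le C^2\epsilon_V(K)^2\qquad\text{for all }K\in L^2_\rho(\mathcal X;\mathcal Y).$$

Deterministic noise $\eta$, as in [1], is covered by applying this bound to $K+\eta$. It adds at most $(C+1)\|\eta\|_{L^2_\rho}$ to the root-mean-square error, so we omit it.

We use three geometric notions, always with $2\le q<\infty$. The space $\mathcal Y$ is *$q$-uniformly convex* with constant $c\in(0,1]$ if
$$\Big\|\frac{a+b}2\Big\|^q+c^q\Big\|\frac{a-b}2\Big\|^q\le\frac{\|a\|^q+\|b\|^q}2\qquad(a,b\in\mathcal Y).\tag{2.1}$$

A *function lattice* is a Banach space of measurable functions on a $\sigma$-finite measure space such that $|g|\le|h|$ and $h\in\mathcal Y$ imply $g\in\mathcal Y$ and $\|g\|\le\|h\|$. It is *$q$-concave with constant one* if all finite families satisfy
$$\Big(\sum_i\|g_i\|^q\Big)^{1/q}\le\Big\|\Big(\sum_i|g_i|^q\Big)^{1/q}\Big\|.\tag{2.2}$$

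The *cotype index* $q_{\mathcal Y}\in[2,\infty]$ is the infimum of the $q$ for which $(\sum\|g_i\|^q)^{1/q}\le C\,\mathbb E\|\sum\sigma_ig_i\|$ holds for some $C$ and all finite families. Here the $\sigma_i$ are independent uniform signs.

We rely on the following facts.

- **(F1)** $L^p$ satisfies (2.1) with $(q,c)=(p,1)$ if $p\ge2$, and with $(q,c)=(2,\sqrt{p-1})$ if $1<p\le2$ [17].
- **(F2)** If $\dim\mathcal Y=\infty$, then $\mathcal Y$ contains $(1+\delta)$-isomorphic copies of $\ell_{q_{\mathcal Y}}^n$ for all $n$ and $\delta>0$ [18].
- **(F3)** Let $q>q_{\mathcal Y}$. If $\mathcal Y$ is a UMD space, it has an equivalent norm satisfying (2.1) [19]. If it is a function lattice, it is $q$-concave, that is, (2.2) holds up to a constant. Every $q$-concave lattice has an equivalent lattice norm satisfying (2.2) [20, Sections 1.d and 1.f].

## 3 Discrete Least-Squares Theory in Banach Spaces

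### 3.1 Problem Formulation

Our upper bounds increase with $N$, so we take $\dim P=N$. Let $\varphi=(\varphi_1,\dots,\varphi_N)^\top$ be an orthonormal basis of $P$, and let $|\cdot|$ denote the Euclidean norm on vectors. The sampling measure and weight of [1, 4] are
$$d\mu=N^{-1}|\varphi|^2\,d\rho,\qquad w=N/|\varphi|^2.$$
Put $v=\sqrt w\,\varphi$ and $y=\sqrt w\,K$. Then $|v|^2=N$ and $\int vv^\top d\mu=\mathbf I$.

Elements of $V$ have the form $T\varphi$ with $T:\mathbb R^N\to\mathcal Y$ linear, and
$$\|K-T\varphi\|^2_{L^2_\rho}=\mathcal R(T)+\int_{\{\varphi=0\}}\|K\|^2d\rho,\qquad \mathcal R(T):=\int\|y-Tv\|^2d\mu.$$
The integral over $\{\varphi=0\}$ does not depend on $T$. Adding it preserves any approximation factor that is at least one, so we assume that it vanishes.

Draw $f^1,\dots,f^M$ independently from $\mu$, and write $v_i=v(f^i)$ and $y_i=y(f^i)$. The weighted least-squares estimator is
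$$\tilde K=\hat T\varphi,\qquad \hat T=\operatorname*{argmin}_T\ \frac1M\sum_{i=1}^M\|y_i-Tv_i\|^2.\tag{3.1}$$
This is a convex program, but its solution is generally nonlinear in the data.

Let $\mathbf G=M^{-1}\sum_iv_iv_i^\top$ and $\Omega_+=\{\mathbf G\succeq\mathbf I/2\}$. The matrix Chernoff inequality [21] gives
$$\Pr(\Omega_+)\ge1-Ne^{-M/(7N)}.\tag{3.2}$$
A *stable batch* is a sample conditioned on $\Omega_+$. As in [7], it is obtained by redrawing the inputs before $K$ is evaluated.

### 3.2 Stability

For Hilbert outputs, $\Omega_+$ implies $M^{-1}\sum_iw(f^i)\|A(f^i)\|^2\ge\frac12\|A\|_{L^2_\rho}^2$ for all $A\in V$. The accuracy results of [1] rest on this norm equivalence. It can fail even for linear operators with 2-uniformly convex outputs.

**Theorem 3.1 (Failure of Norm Equivalence).** *For each $s>2$ there is a separable 2-uniformly convex space $\mathcal Y$, with $c^2=1/(s-1)$, that has the following property. Let $\rho$ be uniform on $\{\pm1\}^N$ and let $P$ consist of the linear functions, so that $w\equiv1$. For any points $f^1,\dots,f^M$ there is a nonzero $A\in V$ with*
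$$\frac1M\sum_i\|A(f^i)\|^2\le\frac{sM^{2/s}}N\,\|A\|^2_{L^2_\rho}.$$

*Proof.* Let $p=s/(s-1)$. For each list of points spanning $\mathbb R^N$, give $\mathbb R^N$ the quotient norm
$$\|u\|=\min\Big\{\|a\|_p:\ u=\sum_ia_if^i\Big\}.$$
Let $\mathcal Y$ be the $\ell_2$-sum of these countably many spaces, over all $N$ and all lists. Inequality (2.1) with $q=2$ passes to quotients and $\ell_2$-sums, so (F1) gives the stated convexity.

If the points do not span, some nonzero $A$ vanishes on them. Otherwise take $A(f)=f$ in the corresponding summand. Then $\|A(f^i)\|\le1$. Hölder's inequality gives
$$N=\langle f,f\rangle\le\|A(f)\|\Big(\sum_i|\langle f,f^i\rangle|^s\Big)^{1/s}.$$
By Khintchine's inequality, the sum has mean at most $M(sN)^{s/2}$. Jensen's inequality now yields $\|A\|^2_{L^2_\rho}\ge N/(sM^{2/s})$. ∎

In this space, norm equivalence with constant $1/2$ requires $M\ge(N/(2s))^{s/2}$. We therefore measure stability by the effect of deleting one observation. Set
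$$\Gamma=\tfrac12q(q-1)(2/c)^q.$$

**Lemma 3.1 (Leave-One-Out Stability).** *Assume (2.1). Let $(u_j,g_j)$ be finitely many pairs in $\mathbb R^N\times\mathcal Y$, and let $F(T)=\sum_j\|g_j-Tu_j\|^2$. Let $I$ be a nonempty set of indices for which $H_i=\sum_{j\ne i}u_ju_j^\top$ is invertible. Over a fixed nonempty closed convex set of linear maps, let $T$ minimize $F$, and let $T_i$ minimize $F$ with its $i$th term deleted. Put*
$$R^2=F(T),\qquad r_i=\|g_i-Tu_i\|,\qquad s_i=\|g_i-T_iu_i\|,\qquad\tau_i=u_i^\top H_i^{-1}u_i.$$
*Then, for $i\in I$, we have $s_i\ge r_i$ and*
$$(s_i-r_i)^{q-1}\le\Gamma\tau_i^{q/2}(2R^2)^{q/2-1}s_i.\tag{3.3}$$
*If $|I|\le n$, $\tau_i\le\tau$ on $I$, and $\Gamma\tau^{q/2}(2n)^{q/2-1}\le\theta^{q-1}$ for some $\theta\in(0,1)$, then*
$$\sum_{i\in I}s_i^2\le(1-\theta)^{-2}R^2.\tag{3.4}$$

The proof is in Appendix A.2.

### 3.3 Accuracy

#### 3.3.1 Uniformly Convex Outputs

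**Theorem 3.2 (Least-Squares Error in Expectation).** *Assume (2.1), and suppose that*
$$\theta:=\left[\frac{q(q-1)}{8M}\Big(\frac{32N}{c^2}\Big)^{q/2}\right]^{1/(q-1)}<1.$$
*On $\Omega_+$ the estimator (3.1) exists and is unique. For every $K\in L^2_\rho(\mathcal X;\mathcal Y)$,*
$$\mathbb E\big[\|K-\tilde K\|_{L^2_\rho}^2\mathbf 1_{\Omega_+}\big]\le(1-\theta)^{-2}\epsilon_V(K)^2.$$
*For a stable batch, the mean squared error is at most the right side divided by $\Pr(\Omega_+)$.*

The proof is in Appendix A.3. In the space of Theorem 3.1, least squares is thus near-best with $O(N(s+\log N))$ samples.

**Remark 3.1.** The same proof applies when $V$ is replaced, in both (3.1) and $\epsilon_V$, by a nonempty closed convex subset. This covers the discretized spaces $P\otimes\mathcal Y_h$ of [1], with constants independent of $\mathcal Y_h$.

Adding a small, suitably weighted auxiliary design covers smaller budgets. It also removes the logarithm that (3.2) imposes when $q=2$.

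**Theorem 3.3 (Approximation Factor for $M\gtrsim N$).** *There is an absolute constant $C_1$ with the following property. Assume (2.1), let $M\ge C_1N$, and put $\beta=N^{q/2}/M$. Then*
$$\mathcal E_{\mathcal Y}(N,M)\le1+C(q,c)\min\{\beta^{1/q},\beta^{1/(q-1)}\}.$$
*The bound is achieved by nonadaptive methods with output in $V$.*

The proof is in Appendix A.4.

#### 3.3.2 Lattice-Valued Outputs

The space $L^1$ has no equivalent uniformly convex norm. We can nevertheless estimate from the data an envelope for the residuals, and then use a uniformly convex norm adapted to that envelope.

**Theorem 3.4 (Sample Complexity for Concave Lattices).** *Let $\mathcal Y$ be a separable function lattice satisfying (2.2). Then*
$$M\ge C_q\big(N\log(2N)\big)^{q/2}\quad\Longrightarrow\quad\mathcal E_{\mathcal Y}(N,M)\le83.$$
*The method is nonadaptive and has output in $V$.*

The proof is in Appendix A.5. By Minkowski's inequality, $L^1$ satisfies (2.2) with $q=2$.

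**Remark 3.2.** A closed subspace $\mathcal Y\subset\mathcal Y'$ satisfies $\mathcal E_{\mathcal Y}\le3\mathcal E_{\mathcal Y'}+2$. Indeed, learn $\tilde K$ in $\mathcal Y'$ and return $A\in P\otimes\mathcal Y$ with $\|\tilde K-A\|_{L^2_\rho}\le2\operatorname{dist}(\tilde K,P\otimes\mathcal Y)$. Hence $O(N\log 2N)$ samples also give a bounded factor in $W^{k,1}$.

## 4 Hard Approximation Spaces and Optimal Sample Complexity

### 4.1 Construction

Our examples use multilinear polynomials under a product measure with two-point marginals.

**Lemma 4.1 (Nearly Orthogonal Evaluations).** *Let $\mathcal Q=\{\pm1\}^n$, $S=2^n$ and $2\le q<\infty$. There are multilinear monomials $\chi_1,\dots,\chi_N$, not necessarily distinct, whose kernel $\kappa(x,x')=N^{-1}\sum_l\chi_l(x)\chi_l(x')$ satisfies*
$$\kappa(x,x)=1,\qquad\sum_{x'\ne x}|\kappa(x,x')|^q\le(S-1)(q/N)^{q/2}\qquad(x\in\mathcal Q).$$

*Proof.* Choose the monomials independently and uniformly. For $x\ne x'$, the products $\chi_l(x)\chi_l(x')$ are independent uniform signs. Khintchine's inequality gives the bound in expectation. The kernel depends only on the coordinatewise product $xx'$, so the sum is the same for every $x$. ∎

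### 4.2 Lower Bounds

**Theorem 4.1 (Lower Bounds for Arbitrary Methods).** *Let $N,M\ge1$, $2\le q<\infty$ and $\beta=N^{q/2}/M$.*

1. *If $\mathcal Y$ contains $(1+\delta)$-isomorphic copies of $\ell_q^n$ for all $n$ and $\delta>0$, then $\mathcal E_{\mathcal Y}(N,M)\ge\beta^{1/q}/\sqrt{8q}$.*
2. *If, for every $n$, some isometric copy of $\ell_q^n$ in $\mathcal Y$ is the range of a norm-one projection, then $\mathcal E_{\mathcal Y}(N,M)\ge1+c_q\min\{1,\beta\}^{1/(q-1)}$, with $c_q>0$.*
3. *For every $\mathcal Y$, we have $\mathcal E_{\mathcal Y}(N,M)^2\ge1+N/(N+M)$. If $M<N$, then $\mathcal E_{\mathcal Y}(N,M)=\infty$.*

The proof is in Appendix A.6. Part 3 is the known scalar obstruction (cf. [5]), included for completeness. Parts 1 and 2 come from the output norm. A target with an independent sign at each of $S\ll N^{q/2}$ inputs can lie close to $P\otimes\ell_q$, yet one evaluation reveals only one sign.

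### 4.3 Sobolev Spaces and Cotype

Let $\mathcal O\subset\mathbb R^d$ be open and nonempty, and let $k\ge0$ be an integer. Give $W^{k,p}(\mathcal O)$ the norm $(\sum_{|\alpha|\le k}\|\partial^\alpha u\|_p^p)^{1/p}$.

**Corollary 4.1 (Sharp Sample Complexity in $W^{k,p}$).** *Let $\mathcal Y=W^{k,p}(\mathcal O)$ with $1<p<\infty$, and put $q=\max\{2,p\}$. For $M\ge C_1N$,*
$$\mathcal E_{\mathcal Y}(N,M)-1\asymp\min\left\{\Big(\frac{N^{q/2}}M\Big)^{1/q},\Big(\frac{N^{q/2}}M\Big)^{1/(q-1)}\right\}.$$
*For $0<\gamma\le1$, the least $M$ with $\mathcal E_{\mathcal Y}(N,M)\le1+\gamma$ is of order $N^{q/2}\gamma^{1-q}$. All implied constants depend only on $p$. For $p>2$, the estimator (3.1) on a stable batch attains this sample count.*

*Proof.* The map $u\mapsto(\partial^\alpha u)_\alpha$ embeds $\mathcal Y$ isometrically in an $L^p$ space. So (F1) and Theorem 3.3 give the upper bounds, and the last assertion is Step 2 of Appendix A.4.

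Disjointly supported smooth functions span an isometric copy of $\ell_p^n$. It is the range of a norm-one projection on the ambient $L^p$ space, and hence on $\mathcal Y$. Parts 1 and 2 of Theorem 4.1 therefore give the lower bounds for $p>2$. Part 3 gives them for $p\le2$. ∎

**Corollary 4.2 (The Optimal Exponent).** *Let $\mathcal Y$ be a separable infinite-dimensional UMD space or function lattice, with $q_{\mathcal Y}<\infty$. Then*
$$\inf\Big\{a>0:\ \sup_N\mathcal E_{\mathcal Y}(N,\lceil CN^a\rceil)<\infty\text{ for some }C\Big\}=\frac{q_{\mathcal Y}}2.$$

*Proof.* The lower bound follows from (F2) and Theorem 4.1(1). An equivalent norm changes $\mathcal E_{\mathcal Y}$ by a bounded factor. Thus (F3) and Theorems 3.3 and 3.4 bound the infimum by $q/2$ for every $q>q_{\mathcal Y}$. ∎

If $q_{\mathcal Y}=\infty$, as for $C[0,1]$, then (F2) makes Theorem 4.1(1) available for every $q$. Taking $q=2\log M$ gives $\mathcal E_{\mathcal Y}(N,M)^2\ge N/(16e\log M)$ for $M\ge3$. No finite exponent suffices in this case.

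## 5 Conclusion

Sample counts independent of the output dimension persist for uniformly convex outputs and for function lattices of finite cotype. The nearly linear dependence on $N$ in [1] is more special. Among infinite-dimensional UMD spaces and function lattices, the optimal exponent equals one exactly when the cotype index is two. In the Sobolev scale this is the range $1\le p\le2$. For $2<p<\infty$ the worst-case cost is $N^{p/2}$, and Christoffel least squares attains it.

Our lower bounds concern worst-case $\rho$ and $P$. They do not determine the cost for downward closed index sets or for the Jacobi measures in the experiments of [1]. We also do not know whether the logarithm in Theorem 3.4 is necessary.

## A Appendix: Technical Results

### A.1 Preliminaries

If $H=\sum_ju_ju_j^\top$ is invertible, every $u\in\mathbb R^N$ has the representation
$$u=\sum_ja_ju_j,\qquad a_j=u_j^\top H^{-1}u,\qquad\sum_ja_j^2=u^\top H^{-1}u.\tag{A.1}$$
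By the triangle and Cauchy–Schwarz inequalities, every linear $D:\mathbb R^N\to\mathcal Y$ therefore satisfies
$$\|Du\|^2\le(u^\top H^{-1}u)\sum_j\|Du_j\|^2.\tag{A.2}$$
Similarly, $\|Du\|^2\le|u|^2\int\|Dv\|^2d\mu$. Thus $\mathcal R$ is coercive, as is any discrete objective whose vectors span $\mathbb R^N$. Uniformly convex spaces are reflexive and strictly convex, so under (2.1) the minimizers used below exist and are unique.

Write $\Delta(a,b)=\frac12(\|a\|^2+\|b\|^2)-\|\frac{a+b}2\|^2$. The next lemma is a quantitative form of a result of Figiel [22].

**Lemma A.1.** *Under (2.1), for any measure $\nu$ and $a,b\in L^2_\nu(\mathcal Y)$,*
$$\|a-b\|^q\le\Gamma\,(\|a\|^2+\|b\|^2)^{q/2-1}\Delta(a,b),$$
*where all norms are those of $L^2_\nu(\mathcal Y)$.*

*Proof.* First let $a,b\in\mathcal Y$ with $s=\|a\|\ge t=\|b\|$. Put $u=(s+t)/2$, $h=(s-t)/2$ and $m=\|\frac{a+b}2\|\le u$. Then $\Delta(a,b)=h^2+u^2-m^2$. By (2.1), Taylor's theorem and the mean value theorem,
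$$
\begin{aligned}
(c/2)^q\|a-b\|^q&\le\Big(\frac{s^q+t^q}2-u^q\Big)+(u^q-m^q)\\
&\le\frac{q(q-1)}2s^{q-2}h^2+\frac q2u^{q-2}(u^2-m^2)\le\frac{q(q-1)}2s^{q-2}\Delta(a,b).
\end{aligned}
$$
This proves the inequality in $\mathcal Y$. For functions, raise the pointwise inequality to the power $2/q$, integrate, and apply Hölder's inequality. ∎

### A.2 Proof of Lemma 3.1

Let $a=(g_j-Tu_j)_{j\ne i}$ and $b=(g_j-T_iu_j)_{j\ne i}$, viewed in $\ell_2(\mathcal Y)$. Optimality of $T_i$ gives $\|b\|\le\|a\|\le R$ and $\|b\|\le\|\frac{a+b}2\|$. Optimality of $T$ gives $\|a\|^2+r_i^2\le\|b\|^2+s_i^2$. Hence $s_i\ge r_i$ and
$$\Delta(a,b)\le\tfrac12(\|a\|^2-\|b\|^2)\le(s_i-r_i)s_i.$$
By (A.2) and Lemma A.1,
$$(s_i-r_i)^q\le\|(T-T_i)u_i\|^q\le\tau_i^{q/2}\|a-b\|^q\le\Gamma\tau_i^{q/2}(2R^2)^{q/2-1}(s_i-r_i)s_i.$$
This proves (3.3).

Let $s=(s_i)_{i\in I}$ and $r=(r_i)_{i\in I}$. Raise (3.3) to the power $2/(q-1)$, sum over $I$, and apply Hölder's inequality. This gives
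$$|s-r|^{q-1}\le\theta^{q-1}R^{q-2}|s|.$$
If $|s|\le R$, then (3.4) holds. Otherwise $|s-r|\le\theta|s|$, so $|s|\le|r|+\theta|s|\le R+\theta|s|$. ∎

### A.3 Proof of Theorem 3.2

Draw $n=M+1$ independent points from $\mu$. Apply Lemma 3.1 to the pairs $(v_j,y_j)$, with $I=\{i:H_i\succeq(M/2)\mathbf I\}$. On $I$ we have $\tau_i\le2N/M$. Since $n\le2M$,
$$\Gamma(2N/M)^{q/2}(2n)^{q/2-1}\le\frac{\Gamma(8N)^{q/2}}{4M}=\theta^{q-1}.$$
Thus $\sum_{i\in I}s_i^2\le(1-\theta)^{-2}\inf F$, which is also true when $I$ is empty.

The condition $i\in I$ is the event $\Omega_+$ for the other $M$ points. The number $s_i$ is the error of their estimator at the independent point $f^i$. Therefore
$$\mathbb E\sum_{i\in I}s_i^2=n\,\mathbb E[\mathcal R(\hat T)\mathbf 1_{\Omega_+}].$$
Finally, $\mathbb E\inf_TF(T)\le\inf_T\mathbb EF(T)=n\,\epsilon_V(K)^2$. ∎

### A.4 Proof of Theorem 3.3

Let $T^*$ minimize $\mathcal R$, and put $\varepsilon^2=\mathcal R(T^*)$. We use the design of Dolbeault and Cohen [6, proof of Theorem 1]. For an absolute integer $C_0$, there is a random list $Z$ of at most $C_0N$ points whose average $\operatorname{av}_Z$ satisfies
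$$\operatorname{av}_Zvv^\top\succeq\mathbf I/C_0\ \text{ a.s.},\qquad\mathbb E\operatorname{av}_Zg\le2\int g\,d\mu\quad(g\ge0).\tag{A.3}$$
We take $C_1=4C_0$.

**Step 1: a bound for all $M\ge2C_0N$.** Draw $Z$ and, independently, $m=M-C_0N\ge M/2$ points from $\mu$. Let $\hat T$ minimize
$$\operatorname{av}_Z\|y-Tv\|^2+\frac\lambda m\sum_{i=1}^m\|y_i-Tv_i\|^2,\qquad\lambda=\frac{(2^{3-q}m/\Gamma)^{2/q}}{4C_0N}.$$
Add one more independent point with weight $\lambda/m$. Apply Lemma 3.1, absorbing the square roots of the weights into the pairs, with $I$ the set of the $n=m+1$ independent points. By (A.3), $\tau_i\le C_0\lambda N/m$, so we may take $\theta=1/2$. Taking expectations as in Appendix A.3,
$$\frac{\lambda n}m\,\mathbb E\mathcal R(\hat T)\le4\Big(2+\frac{\lambda n}m\Big)\varepsilon^2.$$
Hence
$$\mathbb E\mathcal R(\hat T)\le(4+8/\lambda)\varepsilon^2\le\big(4+C(q,c)\beta^{2/q}\big)\varepsilon^2.$$
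This proves the theorem whenever $\beta$ exceeds a fixed positive threshold.

**Step 2: $q>2$ and small $\beta$.** Use (3.1) on a stable batch. In Theorem 3.2, $\theta=C(q,c)\beta^{1/(q-1)}$. Choose an integer $j\ge1$ with $j(q/2-1)\ge1$. For $\beta\le1$,
$$Ne^{-M/(7N)}\le j!\,7^jN(N/M)^j\le j!\,7^j\beta.$$
For $\beta$ below a threshold depending on $q$ and $c$, Theorem 3.2 and (3.2) thus give the factor $1+C(q,c)\beta^{1/(q-1)}$.

**Step 3: $q=2$.** Constants in this step depend only on $c$. Step 1 with $2C_0N$ samples gives a pilot $T_1$ satisfying $\mathbb E\int\|(T_1-T^*)v\|^2d\mu\le C\varepsilon^2$.

Draw a fresh $Z$ and $m=M-2C_0N\ge M/2$ fresh points from $\mu$. With $\lambda=4\Gamma^2N/m$, let $\hat T$ minimize
$$C_0\lambda\operatorname{av}_Z\|(T_1-T)v\|^2+\frac1m\sum_{i=1}^m\|y_i-Tv_i\|^2.$$
This requires no evaluation of $K$ on $Z$.

Let $\mathbf G$ be the Gram matrix of the $m$ points, and set
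$$\tau(f)=\frac1m\,v(f)^\top(\mathbf G+\lambda\mathbf I)^{-1}v(f)\le\frac1{4\Gamma^2}.$$
For $t\ge0$ we have $(t+\lambda)^{-1}\le2+4(t-1)^2/\lambda$. Moreover, $\mathbb E(\mathbf G-\mathbf I)^2=\frac{N-1}m\mathbf I$. Together these give $\mathbb E\tau(f)\le3N/m$ for each $f$.

Again add one independent point. By (A.3), $\tau(f)$ bounds the quantity $\tau_i$ of an added point $f$. For $q=2$, (3.3) implies $r_i^2\ge(1-2\Gamma\tau_i)s_i^2$. Sum over the $m+1$ points, bound $\sum r_i^2$ by the objective at $T^*$, and take expectations. We obtain
$$\mathbb E\int(1-2\Gamma\tau)\|y-\hat Tv\|^2d\mu\le(1+C\lambda)\varepsilon^2.$$
Since $2\Gamma\tau\le1/2$, the excess $X=\mathbb E\mathcal R(\hat T)-\varepsilon^2$ is finite.

Lemma A.1 and the optimality of $T^*$ give $\mathbb E\int\|(\hat T-T^*)v\|^2d\mu\le\Gamma X/2$. Using $\|y-\hat Tv\|^2\le2\|y-T^*v\|^2+2\|(\hat T-T^*)v\|^2$, we conclude that
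$$X\le C\lambda\varepsilon^2+4\Gamma\,\frac{3N}m\,\varepsilon^2+4\Gamma\,\frac1{4\Gamma^2}\,\frac{\Gamma X}2.$$
The last term equals $X/2$, so $X\le C(N/M)\varepsilon^2$. ∎

### A.5 Proof of Theorem 3.4

Fix any $T^*$, and put $h=y-T^*v$ and $\varepsilon^2=\mathcal R(T^*)$. The estimator will not depend on $T^*$. For a random $\mathcal Y$-valued function $g$, write $\|g\|_*^2=\mathbb E\int\|g\|^2d\mu$. We use the same notation for random elements of $\mathcal Y$. Absolute values and maxima of elements of $\mathcal Y$ are pointwise.

Let $m=\lceil(7N\log2N)^{q/2}\rceil$, so that $m\ge(4N)^{q/2}$. By (3.2), conditioning a batch of size $m$ on $\Omega_+$ at most doubles nonnegative expectations.

**Step 1: a linear pilot.** From a stable batch of size $m$, define
$$T_0u=\frac1m\sum_i(v_i^\top\mathbf G^{-1}u)\,y_i.$$
By (A.1), $D=T^*-T_0$ satisfies $\|Du\|^2\le2|u|^2m^{-1}\sum_i\|h(f^i)\|^2$. Thus $\mathbb E\|D\|_{\rm op}^2\le4\varepsilon^2$. The residual $g=y-T_0v=Dv+h$ therefore satisfies $\|g\|_*\le3\sqrt N\,\varepsilon$.

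**Step 2: clipping.** From a second, independent stable batch of size $m$, define
$$b=2\sqrt{2N}\max_i|g(f^i)|\in\mathcal Y,\qquad\bar g(f)=\max\{-b,\min\{g(f),b\}\}.$$
Bounding the maximum by the sum gives $\|b\|_*\le12Nm\varepsilon$. We claim that
$$\|g-\bar g\|_*\le6\varepsilon.\tag{A.4}$$

Condition on $T_0$, draw $n=m+1$ independent points from $\mu$, and let $I=\{i:H_i\succeq(m/2)\mathbf I\}$. Write $g_i,h_i$ for the values at the $i$th point. In the measure space underlying $\mathcal Y$, the sets
$$E_i=\Big\{|g_i|>2\sqrt{2N}\max_{j\ne i}|g_j|\Big\}$$
are pairwise disjoint.

For $i\in I$, (A.1) gives $v_i=\sum_{j\ne i}a_{ij}v_j$ with $\sum_ja_{ij}^2\le2N/m$, and hence $\sum_j|a_{ij}|\le\sqrt{2N}$. Therefore
$$g_i=h_i+\sum_{j\ne i}a_{ij}(g_j-h_j),\qquad\Big|\sum_{j\ne i}a_{ij}g_j\Big|\le\frac{|g_i|}2\ \text{ on }E_i.$$
It follows that
$$\|g_i\mathbf 1_{E_i}\|\le2\|h_i\|+2\Big(\frac{2N}m\sum_j\|h_j\mathbf 1_{E_i}\|^2\Big)^{1/2}.$$
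Disjointness, (2.2) and Hölder's inequality give $\sum_i\|h_j\mathbf 1_{E_i}\|^2\le n^{1-2/q}\|h_j\|^2$. Also $(2N/m)n^{1-2/q}\le4Nm^{-2/q}\le1$. Hence
$$\sum_{i\in I}\|g_i\mathbf 1_{E_i}\|^2\le16\sum_j\|h_j\|^2.$$
When $b$ is built from the points other than $f^i$, the clipping error at $f^i$ is at most $|g_i|\mathbf 1_{E_i}$. Taking expectations and conditioning on stability gives $\|g-\bar g\|_*^2\le32\varepsilon^2$. This proves (A.4).

**Step 3: a bounded comparison operator.** Let $\mathbf e_l$ be the coordinate vectors of $\mathbb R^N$, and put $d=\sum_l|D\mathbf e_l|$. Then $\|d\|_*\le2N\varepsilon$ and $|Du|\le|u|\,d$. Define
$$B=\{d\le Nb\},\qquad\bar Du=\mathbf 1_BDu,\qquad\bar h=\bar g-\bar Dv.$$
On $B$ we have $|\bar h|\le|h|+|g-\bar g|$. Off $B$ we have $|\bar h|\le b\le d/N$. Consequently, with $L=2N^{3/2}$,
$$\|\bar h\|_*\le9\varepsilon,\qquad|\bar h|\le Lb.\tag{A.5}$$

**Step 4: a uniformly convex norm.** Put
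$$H=12NmL,\qquad\alpha=1/\log H\le1/2,\qquad p=1/(1-\alpha).$$
If $b=0$, then $\bar g=0$ and we take $\hat D=0$ in Step 5. Otherwise, let $\mathcal Y_b$ consist of the measurable functions $a$ that vanish on $\{b=0\}$ and have finite norm
$$\|a\|_b=\|b\|^\alpha\,\big\||a|^pb^{1-p}\big\|^{1/p}.$$
The substitution $a=b^\alpha x$ turns this into a multiple of $[x]:=\||x|^p\|^{1/p}$. This is the norm of the $p$-convexification of $\mathcal Y$, so $\mathcal Y_b$ is a Banach space [20, Section 1.d].

The lattice Hölder inequality $\||x|^{1-\alpha}|z|^\alpha\|\le\|x\|^{1-\alpha}\|z\|^\alpha$ [20, Section 1.d] gives $\|a\|\le\|a\|_b$. Conversely, if $|a|\le Lb$, then
$$\|a\|_b\le\|a\|^{1-\alpha}(L\|b\|)^\alpha\le e\big(\|a\|+L\|b\|/H\big).\tag{A.6}$$
The first inequality also shows that $\bar g$ is strongly measurable and bounded as a map into $\mathcal Y_b$. The operator $\bar D$ maps into $\mathcal Y_b$. By (A.5) and (A.6),
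$$\mathbb E\int\|\bar g-\bar Dv\|_b^2\,d\mu\le(10e\varepsilon)^2.\tag{A.7}$$

We next show that $\mathcal Y_b$ satisfies (2.1) with exponent $Q=pq$ and constant $c=\sqrt{p-1}$. For real $x,z$, the two-point inequality [17] states that
$$(x^2+c^2z^2)^{p/2}\le\tfrac12(|x+z|^p+|x-z|^p).$$
Its left side is at least $(|x|^Q+|cz|^Q)^{1/q}$. Applying this pointwise and using (2.2),
$$\big([x]^Q+c^Q[z]^Q\big)^{1/q}\le\frac{[x+z]^p+[x-z]^p}2\le\Big(\frac{[x+z]^Q+[x-z]^Q}2\Big)^{1/q},$$
as required.

**Step 5: the final fit.** Use a third stable batch, of size $M'\ge m$, to fit $\hat Dv$ to $\bar g$ by least squares in $\mathcal Y_b$. We have $\alpha\le c^2\le2\alpha$, $Q\le2q$ and $32N\log H\le H^2$. Hence
$$(32N/c^2)^{Q/2}\le e^{2q}(32N\log H)^{q/2}\le C_q(N\log2N)^{q/2}.$$
So some $M'\le C_q'(N\log2N)^{q/2}$ ensures both $\theta\le1/2$ in Theorem 3.2 and $\Pr(\Omega_+)\ge1/2$.

Apply that theorem conditionally on the first two batches. With (A.7) and $\|\cdot\|\le\|\cdot\|_b$, it gives $\|\bar g-\hat Dv\|_*\le\sqrt8\cdot10e\varepsilon\le77\varepsilon$.

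Return $(T_0+\hat D)\varphi$. By (A.4), its root-mean-square error is at most $83\varepsilon$. Taking the infimum over $T^*$ completes the proof. ∎

### A.6 Proof of Theorem 4.1

In each part, $\rho$ is uniform on a finite set and the target is random. A guarantee for every target also holds on average. We condition on the method's internal randomness and on its observations.

**Part 1.** Choose a power of two $S$ with $2M\le S<4M$. Let $\mathcal X=\mathcal Q$ and $P=\operatorname{span}\{\chi_l\}$ be as in Lemma 4.1. Take $\psi_x\in\mathcal Y$, $x\in\mathcal Q$, with
$$\|a\|_q\le\Big\|\sum_xa_x\psi_x\Big\|\le(1+\delta)\|a\|_q.$$
For independent uniform signs $\sigma_x$, set
$$K(x)=\sigma_x\psi_x,\qquad A(x)=\sum_{x'}\kappa(x,x')\sigma_{x'}\psi_{x'}.$$
Then $A\in V$, and Lemma 4.1 gives $\epsilon_V(K)\le2(1+\delta)M^{1/q}\sqrt{q/N}$.

At least half the inputs are not queried, and their signs remain uniform. For every $z\in\mathcal Y$,
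$$\tfrac12\big(\|\psi_x-z\|^2+\|\psi_x+z\|^2\big)\ge1.$$
The mean squared error is thus at least $1/2$. Letting $\delta\to0$ proves the claim.

**Part 2.** Let $S$ be the largest power of two with $(S-1)(q/N)^{q/2}\le1$, so that $S\ge\frac12(N/q)^{q/2}$. Put
$$d=\lceil64qM/S\rceil,\qquad t=(4d)^{-1/(q-1)}.$$
Let $\mathcal X=\mathcal Q\times\{1,\dots,L\}$, with $L$ so large that $M/(SL)\le t/(8q)$. Let $P$ be spanned by the monomials of Lemma 4.1 in the first variable. Let $\psi_{x,j}$, for $x\in\mathcal Q$ and $j\le d$, be the unit vectors of a copy of $\ell_q^{Sd}$ as in the hypothesis.

Draw independent uniform signs $\sigma_{x,j}$ and independent uniform labels $j(x,l)\in\{1,\dots,d\}$. Define
$$K(x,l)=\sigma_{x,j(x,l)}\psi_{x,j(x,l)},\qquad A(x,l)=t\sum_{x',j}\kappa(x,x')\sigma_{x',j}\psi_{x',j}.$$
Then $A\in V$, and at every input
$$\|K-A\|^q\le(1-t)^q+2dt^q\le1-t/2.$$
Thus $\epsilon_V(K)\le1-t/(2q)$.

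Each query reveals one label and one sign. All unrevealed variables remain independent and uniform. Let $m_x$ be the number of revealed signs in block $x$, so that $\sum_xm_x\le M$.

Fix an unqueried input $(x,l)$. Projecting the prediction onto $\operatorname{span}_j\psi_{x,j}\cong\ell_q^d$ does not increase its error. Call the projected prediction $z$, and put $U=K(x,l)$. The conditional mean $\bar U$ has $m_x$ entries equal to $\pm1/d$, and its other entries vanish.

Put $q'=q/(q-1)\le2$ and $a_x=m_xd^{-q'}$. The vector $\zeta=U-\bar U$ has conditional mean zero and satisfies $\|\zeta\|_{q'}\le1+a_x$. Conditionally on the observations,
$$\mathbb E\langle U-z,\zeta\rangle=1-m_x/d^2\ge1-a_x.$$
Hölder's inequality gives $\mathbb E\|U-z\|_q\ge1-2a_x$.

Average over the inputs and use $d^{-q'}\le4t/d$. The root-mean-square error is at least
$$1-\frac{8Mt}{Sd}-\frac M{SL}\ge1-\frac t{4q}.$$
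Dividing by the bound on $\epsilon_V(K)$ gives $\mathcal E_{\mathcal Y}(N,M)\ge1+t/(4q)$. Since $d\le1+128q^{1+q/2}/\beta$, the claim follows.

**Part 3.** Fix a unit vector $\psi\in\mathcal Y$. Its span is the range of a norm-one projection, so we may assume predictions lie in it.

Let $\mathcal X=\{1,\dots,N\}\times\{1,\dots,L\}$, and let $P$ consist of the functions of the first variable. Take $K(j,l)=(\xi_j+\xi_{jl})\psi$ with independent standard Gaussian variables. Then $\mathbb E\,\epsilon_V(K)^2\le1$.

After $m_j$ distinct queries in row $j$, each unqueried entry of that row has conditional variance $1+1/(1+m_j)$. By Jensen's inequality, for $L>M$ the mean squared error is at least
$$\Big(1-\frac ML\Big)\Big(1+\frac N{N+M}\Big).$$
Letting $L\to\infty$ gives the first assertion.

For the second, take $L=1$. Then $\epsilon_V(K)=0$, while fewer than $N$ queries leave a positive mean squared error. ∎
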